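\documentclass[pre,onecolumn,floatfix]{revtex4}
\usepackage{amsfonts,amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newcommand{\I}{\mathrm{i}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{Emergent Games and Equipartition near Equilibrium\\
in Zero-Sum Collective Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agents that adapt with perfect memory in a normalized zero-sum game conserve
$E$, a sum of relative entropies to an interior Nash equilibrium. For two agents
the dynamics is Hamiltonian, and Sato, Akiyama, and Crutchfield proposed that a
generalized Hamiltonian description extends to larger collectives. We show that
in general it does not. Near a nonresonant equilibrium the normal modes compete
for $E$ according to the replicator equations of a second zero-sum game, which
must vanish if the flow is Hamiltonian. Every symmetric zero-sum game with a
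uniform equilibrium arises in this way. Now take $S\ge3$ agents with $N$ actions
each, where $S(N-1)$ is even and at least $6$. For almost every such game, no
smooth Poisson structure generates the flow. If $S(N-1)\equiv2\pmod4$, almost
every game also shows equipartition at small $E$: in the mean over initial
conditions, infinite-time averages of smooth observables equal microcanonical
averages up to $O(E^2)$. Equipartition sets in after a time of order $1/E$, which
is optimal. If $S(N-1)\equiv0\pmod4$, a fixed fraction of initial conditions in
any nonresonant game needs a time at least of order $E^{-2}$. We also show that
with perfect memory and equal adaptation rates the linearly neutral equilibrium
of three-agent Rock-Scissors-Paper is unstable unless the game is zero-sum.
\end{abstract}

\maketitle

\section{Introduction}

Groups of adaptive agents with opposed interests often fail to settle down. Their
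long-run behavior is then described by what the dynamics conserves and by how
trajectories spread over the states that remain accessible. Mechanics offers two
pictures of such spreading. In statistical mechanics, energy is shared equally
among the degrees of freedom. In a weakly nonlinear Hamiltonian system, as in the
experiment of Fermi, Pasta, Ulam, and Tsingou \cite{FPU}, it stays for a very
long time close to the modes in which it was placed.

Sato, Akiyama, and Crutchfield \cite{SAC} studied a model of collective
adaptation in which a sum $E$ of relative entropies plays the role of energy. For
two agents with perfect memory and zero-sum interaction, $E$ is a Hamiltonian.
They state that a larger collective can be treated as a generalized Hamiltonian
system \cite[Sec.~III~B]{SAC}. We take this in its usual sense, a flow generated
by a possibly degenerate Poisson structure. If so, zero-sum collectives near
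equilibrium would follow the second picture.

Here we show that the Hamiltonian description stops at two agents. Interactions
among three agents create a systematic flux of relative entropy between normal
modes, and this flux is itself a game. For typical zero-sum games of three agents
with three actions, for example, it produces equipartition at arbitrarily small
$E$.

\subsection{Related Work}

The Hamiltonian structure for two agents is due to Hofbauer \cite{Hof96}. It
extends to networks of pairwise zero-sum games \cite{AD,BP}. Numerical studies of
two agents find chaos coexisting with invariant tori \cite{SAF,SAC}, as do
studies of best-response dynamics \cite{OvS}. The games that conserve $E$ are now
called \emph{harmonic} \cite{Can,Leg24b}. The strongest general result we know
about their flow is that of Legacci and coworkers, who proved that it is
Poincar\'e recurrent \cite{Leg24a,Leg24b}. Recurrence does not say whether the
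flow is Hamiltonian or how $E$ is distributed. Andrade, Frongillo, and Piliouras
\cite{AFP} approximate arbitrary flows by replicator equations of specially built
games. Our main results concern typical conservative games and, in part, infinite
times.

Several ingredients below are classical. Squared amplitudes near a nonresonant
elliptic point obey Lotka-Volterra equations, as Molchanov observed \cite{Mol}.
Antisymmetric equations of this kind govern wave intensities in plasmas
\cite{ZMR} and occupation numbers of condensates \cite{Kne}. The roles of their
kernel and of parity are discussed in Refs.~\cite{AL,GKF}. Time averages of
replicator equations are usually found by integrating logarithmic derivatives
\cite{HS}, and we do the same. Instability through resonance is treated in
Ref.~\cite{KS}. Our contribution is to determine which amplitude equations
collectives produce, to find their typical rank, and to deduce a statement about
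the exact flow that holds for all time.

\subsection{Synopsis}

Section~\ref{Sec:Model} sets up the model. Section~\ref{Sec:Results} introduces
the game among modes, shows that it obstructs any Poisson structure, and gives
upper and lower bounds on the time to equipartition. Section~\ref{Sec:Examples}
computes this game for Matching Pennies and Even-Odd interactions and then turns
to three-agent Rock-Scissors-Paper. Section~\ref{Sec:End} lists what remains
open. Proofs are in the appendices.

\section{Dynamics for Zero-Sum Collectives}
\label{Sec:Model}

\subsection{Games that Conserve Relative Entropy}

Agent $s=1,\ldots,S$ has $N_s\ge2$ actions, a choice distribution ${\bf x}^s$,
and a reinforcement $r^s(i^1,\ldots,i^S)$. With perfect memory the adaptation
equations of Ref.~\cite{SAC} are
\begin{equation}
\dot x^s_i/x^s_i=\beta_s(R^s_i-R^s)~.
\label{Adapt}
\end{equation}
Here $R^s_i$ is the expected reinforcement of action $i$ when the others choose
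independently, and $R^s=\sum_ix^s_iR^s_i$.

Fix the rates $\beta_s>0$ and an interior state ${\bf x}^*$. Subtracting from
$r^s$ a function of the other agents' actions leaves Eq.~(\ref{Adapt}) unchanged.
We therefore \emph{normalize} so that $\sum_{i^s}x^{s*}_{i^s}r^s=0$. Put
\begin{equation}
E=\sum_sE_s~,\qquad E_s=\beta_s^{-1}D({\bf x}^{s*}\parallel{\bf x}^s)~,
\end{equation}
where $D$ is relative entropy. Then $\dot E_s=R^s$, so $E$ is conserved exactly
when $\sum_sr^s=0$. Throughout, \emph{zero-sum} refers to the normalized
reinforcements. These games form a vector space $\mathcal G$.

\subsection{Information Space and Normal Modes}

For each agent choose $N_s-1$ functions $\phi_a$ of its action that have mean
zero and covariance matrix $\beta_s^{-1}\mathrm{Id}$ under ${\bf x}^{s*}$. Define
the coordinates $u_a$ \emph{owned} by that agent through
$x^s_i\propto x^{s*}_i\exp(\beta_s\sum_au_a\phi_a(i))$. They are affine
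coordinates on the information space of Ref.~\cite{SAC}. The function $E$ is
strictly convex in ${\bf u}$, and
\begin{equation}
E=\tfrac12|{\bf u}|^2+O(|{\bf u}|^3)~,\qquad
m_a\equiv\frac{\partial E}{\partial u_a}=\sum_ix^s_i\phi_a(i)~.
\end{equation}
The $\phi_a$ and the constant $1$ form a basis for functions of the agent's
action. Hence $R^s_i=\sum_a\phi_a(i)F_a({\bf m})$, where $F_a$ does not depend on
the variables of the owner of $a$ and is affine in those of each other agent.
Every such ${\bf F}$ comes from a unique normalized game, which is zero-sum if
and only if ${\bf m}\cdot{\bf F}({\bf m})\equiv0$. Equation~(\ref{Adapt}) becomes
\begin{equation}
\dot{\bf u}=X({\bf u})\equiv{\bf F}(\nabla E({\bf u}))~.
\end{equation}
This flow preserves volume, since $\partial\dot u_a/\partial u_a=0$. It thus
preserves the \emph{microcanonical} probability measure
$\mu_E\propto\delta(E({\bf u})-E)\,d{\bf u}$ on each level set.

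The zero-sum condition gives ${\bf F}({\bf m})=J{\bf m}+O(|{\bf m}|^2)$ with
$J^T=-J$. In particular ${\bf x}^*$ is a Nash equilibrium. We call the game
\emph{pairwise} if ${\bf F}({\bf m})=J{\bf m}$. Then $X=J\nabla E$ is
Hamiltonian. Every two-agent game in $\mathcal G$ is pairwise.

Assume that the dimension $\sum_s(N_s-1)=2n$ is even, as it must be for $J$ to be
invertible. Let $\pm\I\omega_1,\ldots,\pm\I\omega_n$ be the eigenvalues of $J$.
The game is \emph{nonresonant} if
\begin{equation}
\textstyle\sum_jk_j\omega_j\ne0\quad\text{for all }{\bf k}\in\mathbb Z^n
\text{ with }0<\sum_j|k_j|\le5~.
\label{Nonres}
\end{equation}
There are then orthonormal coordinates $\xi_j,\eta_j$ in which the linearized
flow is $\dot z_j=\I\omega_jz_j$, with $z_j=\xi_j+\I\eta_j$. Mode $j$ carries the
amount $h_j=|z_j|^2/2$ of $E$, to leading order. Its \emph{share} is
$p_j=h_j/\sum_kh_k$.

\section{Information Flux and Equipartition}
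\label{Sec:Results}

In this section $E$ is sufficiently small. Constants may depend on the game and
on other fixed data, but never on $E$, on time, or on the initial condition. We
write $\one=(1,\ldots,1)$.

\subsection{The Game among Normal Modes}

\begin{theorem}
\label{Thm:Game}
Every nonresonant game in $\mathcal G$ has a real $n\times n$ matrix $\Gamma$,
given by Eq.~(\ref{Formula}), with
\begin{equation}
\Gamma^T=-\Gamma~,\qquad\Gamma\one=0~,
\label{Constraints}
\end{equation}
and with the following property. Fix $\tau_0>0$, and let ${\bf q}(\tau)$ solve
\begin{equation}
dq_j/d\tau=q_j(\Gamma{\bf q})_j~,\qquad{\bf q}(0)={\bf p}(0)~.
\label{ModeGame}
\end{equation}
Then $|{\bf p}(t)-{\bf q}(Et)|\le C\sqrt E$ for $|t|\le\tau_0/E$.
\end{theorem}

Equation~(\ref{ModeGame}) is the replicator equation of a symmetric zero-sum game
whose actions are the modes. We call $\Gamma$ the \emph{mode game}. Conservation
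of $E$ makes it zero-sum, and conservation of volume makes equal shares a Nash
equilibrium. See App.~\ref{App:Normal}.

\subsection{Obstruction to Hamiltonian Structure}

\begin{theorem}
\label{Thm:Poisson}
Let the game be nonresonant. Suppose that $\varphi X=\pi\nabla H$ near the
equilibrium, for a smooth Poisson tensor $\pi$, a smooth function $H$, and a
smooth $\varphi>0$. Then $\Gamma=0$. In particular, $\Gamma=0$ for nonresonant
pairwise games.
\end{theorem}

Thus a nonzero mode game excludes every Hamiltonian, even after a change of time.
See App.~\ref{App:Poisson}.

\subsection{Equipartition and its Time Scale}

Let $\overline f_T$ be the average of an observable $f$ along a trajectory over
$0\le t\le T$. By the ergodic theorem $\overline f_\infty$ exists almost
everywhere. Although Theorem~\ref{Thm:Game} covers only times of order $1/E$, the
mode game controls these averages for all $T$.

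\begin{theorem}
\label{Thm:Equi}
Let the game be nonresonant, with $\ker\Gamma$ spanned by $\one$. For every
smooth $f({\bf u})$ and all $0<T\le\infty$,
\begin{equation}
\int\big|\overline f_T-\mu_E(f)\big|\,d\mu_E\le C\Big(E^2+\frac1T\Big)~.
\label{Equi}
\end{equation}
Moreover,
\begin{equation}
\mu_E(h_j)=\frac En+O(E^2)~,\quad
\mu_E(E_s)=\frac{N_s-1}{2n}E+O(E^2)~,\quad
\mu_E\Big(\prod_sx^s_{i^s}\Big)=\prod_sx^{s*}_{i^s}~.
\label{Means}
\end{equation}
\end{theorem}

So for $T\gg1/E$ and most initial conditions, every mode holds nearly the same
average amount of relative entropy. Each agent holds an amount proportional to
its number of degrees of freedom. The long-run joint frequencies of actions are
within $O(E^2)$ of independent Nash play, in the mean, although the state stays
at a distance of order $\sqrt E$ from the equilibrium.

The time scale $1/E$ cannot be improved, and it requires the hypothesis on the
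kernel.

\begin{theorem}
\label{Thm:Lower}
Let the game be nonresonant.

(a) Every trajectory satisfies $|{\bf p}(t)-{\bf p}(0)|\le C(\sqrt E+E|t|)$.

(b) Suppose $\dim\ker\Gamma\ge2$, which always holds for even $n$. Then there is
a nonuniform probability vector ${\bf p}^\circ$ with the following property. For
every $\delta>0$ there is $c>0$ such that, for a set of initial conditions of
$\mu_E$-measure at least $c$, we have $|{\bf p}(t)-{\bf p}^\circ|\le\delta$ for
all $|t|\le cE^{-2}$.
\end{theorem}

Appendix~\ref{App:Averages} proves both theorems. For comparison, in a pairwise
game with rationally independent frequencies the shares change by only
$O(\sqrt E)$ up to time $E^{-k}$, for every fixed $k$. This follows from
Birkhoff's theorem, quoted in App.~\ref{App:Poisson}.

\subsection{Typical Collectives}

By Eq.~(\ref{Constraints}), the rank of $\Gamma$ is even and less than $n$.
Typically there is no other restriction on it.

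\begin{theorem}
\label{Thm:Typical}
Let $S\ge3$ agents have $N$ actions each, with $S(N-1)=2n\ge6$. Fix any rates
$\beta_s$ and any interior ${\bf x}^*$. Outside a closed subset of $\mathcal G$
of Lebesgue measure zero, the game is nonresonant and
$\operatorname{rank}\Gamma=2\lfloor(n-1)/2\rfloor$. Hence for these games no
smooth Poisson structure generates the flow near the equilibrium. If $n$ is odd,
they also satisfy Eqs.~(\ref{Equi}) and (\ref{Means}).
\end{theorem}

Three agents with three actions give $n=3$. The proof, in App.~\ref{App:Typical},
rests on the examples to which we now turn.

\section{Examples}
\label{Sec:Examples}

\subsection{Agents Adapting under Matching Pennies and Even-Odd Interactions}

Take $S$ and $N$ as in Theorem~\ref{Thm:Typical}. Name the coordinates $u_a$ as
$\xi_1,\eta_1,\ldots,\xi_n,\eta_n$, where agent $j$ owns $\xi_j$ and agent
$j+\lfloor S/2\rfloor$ owns $\eta_j$, counting agents modulo $S$. This gives each
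agent $N-1$ coordinates. Indeed, for odd $S$ the number $n$ is a multiple of $S$.
For even $S$, agent $s$ receives one coordinate for each
$j\equiv s\pmod{S/2}$.

Call a triple $K=\{j<k<l\}$ \emph{admissible} if its members are distinct modulo
$S$. For each admissible $K$ choose numbers $\epsilon^K_j$ and $\delta^K_j$,
$j\in K$, with $\sum_j\epsilon^K_j=\sum_j\delta^K_j=0$. Choose frequencies that
satisfy Eq.~(\ref{Nonres}), for instance $\omega_j=5^{j-1}$. Define
\begin{equation}
F_{\xi_j}=-\omega_jm_{\eta_j}
 +\lambda\sum_{K\ni j}\epsilon^K_j\prod_{k\in K\setminus j}m_{\xi_k}~,\qquad
F_{\eta_j}=\omega_jm_{\xi_j}
 +\lambda\sum_{K\ni j}\delta^K_j\prod_{k\in K\setminus j}m_{\eta_k}~.
\label{Network}
\end{equation}
This is a game in $\mathcal G$. For $N=2$ and uniform ${\bf x}^*$, each mode is a
pair of agents playing Matching Pennies. Each triple of modes is coupled by two
zero-sum Even-Odd games of the kind introduced in Ref.~\cite{SAC}.

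Let ${\bf e}_j$ be the unit vectors of $\mathbb R^n$, and write
${\bf a}\wedge{\bf b}={\bf a}{\bf b}^T-{\bf b}{\bf a}^T$. The matrix
$W_K=({\bf e}_j-{\bf e}_k)\wedge({\bf e}_k-{\bf e}_l)$ is Rock-Scissors-Paper on
the modes $j,k,l$.

\begin{theorem}
\label{Thm:Triads}
The mode game of Eq.~(\ref{Network}) is
$\Gamma=\lambda^2\sum_K\gamma_KW_K+\lambda\Gamma'$, where $\Gamma'$ does not
depend on $\lambda$ and
\begin{equation}
\gamma_K=\frac{2\omega_j\omega_k\omega_l\,
 (\epsilon^K_j\delta^K_k-\epsilon^K_k\delta^K_j)}
{(\omega_j+\omega_k+\omega_l)(-\omega_j+\omega_k+\omega_l)
 (\omega_j-\omega_k+\omega_l)(\omega_j+\omega_k-\omega_l)}~.
\label{Gamma}
\end{equation}
If $N\le3$, then $\Gamma'=0$. For $n\ge3$, every matrix satisfying
Eq.~(\ref{Constraints}) is the mode game of $2n$ agents with two actions each,
and also of $n$ agents with three actions each.
\end{theorem}

Appendix~\ref{App:Triads} gives the calculation. The last statement shows that no
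constraint can be added to Eq.~(\ref{Constraints}).

\subsection{Three Agents with Three Actions}

Let $\beta_s=1$ and let ${\bf x}^*$ be uniform. Put
$c_s=\sqrt2\cos(2\pi i^s/3)$ and $d_s=\sqrt2\sin(2\pi i^s/3)$. With indices
modulo $3$ and $\lambda=1$, Eq.~(\ref{Network}) is the game
\begin{equation}
r^s=\omega_{s-1}c_{s-1}d_s-\omega_sc_sd_{s+1}
 +\epsilon_sc_1c_2c_3+\delta_{s-1}d_1d_2d_3~.
\end{equation}
Take $\omega=(1,5,25)$, $\epsilon=(1,-1,0)$, and $\delta=(0,1,-1)$. Then
\begin{equation}
\Gamma=\gamma\left[\begin{array}{rrr}0&1&-1\\-1&0&1\\1&-1&0\end{array}\right]
\quad\text{with }\gamma\ne0~.
\end{equation}
The three modes play Rock-Scissors-Paper for the relative entropy. The flow has
no Poisson structure, and Theorem~\ref{Thm:Equi} applies. Deleting the last two
terms of $r^s$ leaves the linearization unchanged but makes the flow Hamiltonian.

\subsection{Three Agents Adapting under Rock-Scissors-Paper Interaction}

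The three-agent game of Ref.~\cite[Sec.~IV~D]{SAC} can be written, before
normalization, as
\begin{equation}
r^s=\sum_{s'\ne s}W_{i^si^{s'}}
 +\epsilon_s\,[\,i^1+i^2+i^3\equiv0\ (\mathrm{mod}\ 3)\,]~.
\end{equation}
Here $W=W_{\{1,2,3\}}$, and the bracket is the indicator of a tie. For equal
adaptation rates the frequencies are in the ratio $1:1:2$, whatever the
$\epsilon_s$. This game is therefore resonant and lies outside the theorems
above. Since the eigenvalues are imaginary, Ref.~\cite{SAC} describes the nearby
trajectories as neutrally stable periodic orbits. But stability depends on the
zero-sum condition, which the linearization does not see.

\begin{theorem}
\label{Thm:RSP}
With perfect memory and equal adaptation rates, the uniform equilibrium of this
game is Lyapunov stable if and only if $\epsilon_1+\epsilon_2+\epsilon_3=0$.
Otherwise there are trajectories that start at an arbitrarily small distance
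$\rho$ and leave a fixed neighborhood in time $O(1/\rho)$.
\end{theorem}

See App.~\ref{App:RSP}.

\section{Concluding Remarks}
\label{Sec:End}

Conservation of relative entropy and of volume extends from two agents to many,
but Hamiltonian structure does not. Near a nonresonant equilibrium its failure
appears as a zero-sum game among the normal modes. When equal shares are the only
equilibrium of that game, the collective reaches equipartition in time average on
the shortest possible time scale.

Several questions remain. First, Theorem~\ref{Thm:Equi} does not assert
ergodicity. It would be useful to know whether its $O(E^2)$ error really depends
on the initial condition at $T=\infty$. Second, for even $n$ we have only a lower
bound on the time to equipartition and do not know whether it is ever reached.
Third, we have not treated odd dimensions or large $E$. Finally, we have not
decided whether the zero-sum case of three-agent Rock-Scissors-Paper with nonzero
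tie rewards has a Poisson structure. Theorem~\ref{Thm:Typical} shows only that
almost every zero-sum perturbation of it has none.

\appendix

\section{Normal Form}
\label{App:Normal}

Here we prove Theorem~\ref{Thm:Game}. Vector fields act on functions as
derivations, and in the appendices a numerical subscript on $X$, $G$, $E$, $f$,
or $g$ denotes the homogeneous Taylor term of that degree. Writing
$z_j=\sqrt{2h_j}\,e^{\I\theta_j}$, we have
$X_1=\sum_j\omega_j\partial/\partial\theta_j$. Let $\langle\cdot\rangle$ be the
average over all the angles. By Eq.~(\ref{Nonres}), on polynomials of degree at
most $5$ the operator $X_1$ is invertible on those of average zero, which include
all odd ones. Also $\langle X_1G\rangle=0$ for every $G$.

The Poincar\'e-Dulac theorem \cite{Arn} states that, up to any fixed degree, a
near-identity polynomial change of coordinates removes from $\dot z_j$ each
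monomial whose frequency under the linear flow differs from $\omega_j$. Through
degree $4$, Eq.~(\ref{Nonres}) leaves only $z_j$ and $z_j|z_k|^2$. So in
coordinates $\zeta=z+O(|z|^2)$, with $I_j=|\zeta_j|^2/2$,
\begin{equation}
\dot\zeta_j=\zeta_j\Big(\I\omega_j+\sum_kc_{jk}I_k\Big)+O(|\zeta|^5)~,\qquad
\dot I_j=I_j(\Gamma{\bf I})_j+O(|\zeta_j||\zeta|^5)~,
\label{NF}
\end{equation}
where we define $\Gamma_{jk}=2\operatorname{Re}c_{jk}$. Small level sets of $E$
lie entirely in this coordinate neighborhood.

Return to the original coordinates. Let $G=G_2+G_3+\cdots$ be any smooth function
with $G_2=\sum_jb_jh_j$ and $XG=O(|{\bf u}|^4)$. The cubic terms of $XG$ give
$G_3=-X_1^{-1}X_2G_2$. The quartic terms are $X_1G_4+X_2G_3+X_3G_2$. Thus both
$G_3$ and the average of the quartic terms depend only on $G_2$, and linearly so.
Taking $G=I_j$ gives
\begin{equation}
h_j(\Gamma{\bf h})_j=\big\langle X_3h_j-X_2X_1^{-1}X_2h_j\big\rangle~.
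\label{Formula}
\end{equation}
For any such $G$ it follows that
\begin{equation}
\langle(XG)_4\rangle=\sum_jb_jh_j(\Gamma{\bf h})_j~.
\label{Unique}
\end{equation}
Now take $G=E$. Since $XE=0$, we get ${\bf h}\cdot\Gamma{\bf h}\equiv0$, so
$\Gamma$ is antisymmetric. Since $E$ and $\sum_jI_j$ have the same cubic term, we
also get
\begin{equation}
\textstyle\sum_jI_j=E+O(E^2)~.
\label{Sum}
\end{equation}

In the coordinates $\zeta$ the invariant volume is $e^gd\zeta$ for a smooth $g$,
so $\operatorname{div}X+Xg=0$. By Eq.~(\ref{NF}) and $\Gamma_{jj}=0$, the
quadratic part of this identity is $\sum_j(\Gamma{\bf I})_j+X_1g_2=0$. Averaging
gives $\one^T\Gamma=0$, which completes Eq.~(\ref{Constraints}).

Finally put ${\bf v}={\bf I}/E$. On a level set, ${\bf v}={\bf p}+O(\sqrt E)$ and
\begin{equation}
\dot v_j=E\,v_j(\Gamma{\bf v})_j+O(E^2)~.
\label{Slow}
\end{equation}
Gronwall's inequality in the time $\tau=Et$ gives the stated approximation.
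\hfill$\Box$

\section{Poisson Structures}
\label{App:Poisson}

We use Birkhoff's theorem in the following form \cite{AKN}. Consider a smooth
Hamiltonian flow on a symplectic manifold, near an equilibrium with eigenvalues
$\pm\I\omega_j$ that satisfy no integer relation with $0<\sum_j|k_j|\le L$, where
$L\ge2$. There are canonical coordinates in which the Hamiltonian is a polynomial
in the actions $I'_j=|z'_j|^2/2$ up to terms of degree $L+1$. Consequently
$\dot I'_j=O(|z'|^{L+1})$.

Suppose $\varphi X=\pi\nabla H$. Then $XH=0$, whose linear part is
$\nabla H(0)\cdot J{\bf u}=0$. As $J$ is invertible, $\nabla H(0)=0$. Linearizing
the hypothesis now gives $\varphi(0)J=\pi(0)H''(0)$. So $\pi(0)$ is invertible,
and $\pi$ is symplectic near $0$.

Apply Birkhoff's theorem to $\varphi X$ with $L=4$. The eigenvalues of $J$ are
simple, so after relabeling the quadratic part of $I'_j$ is a nonzero multiple of
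$h_j$. Since $XI'_j=O(|{\bf u}|^5)$, Eq.~(\ref{Unique}) gives
$h_j(\Gamma{\bf h})_j\equiv0$ for every $j$. Thus $\Gamma=0$, which proves
Theorem~\ref{Thm:Poisson}. \hfill$\Box$

\section{Time Averages}
\label{App:Averages}

Since $E=|\zeta|^2/2+O(|\zeta|^4)$, a small level set is a radial graph over the
unit sphere in $\zeta$. Under radial projection, $\mu_E$ has density
$1+O(\sqrt E)$ with respect to the uniform probability measure. Let
$\|\cdot\|$ be the norm of $L^1(\mu_E)$. The set $\zeta_j=0$ has codimension two,
so
\begin{equation}
\big\||\zeta|/|\zeta_j|\big\|\le C~,\qquad\|\log(I_j/E)\|\le C~.
\label{Integrable}
\end{equation}
For the same reason, almost every trajectory avoids this set forever.

\emph{Proof of Theorem~\ref{Thm:Equi}}: Divide the second of Eqs.~(\ref{NF}) by
$I_j$ and average over $0\le t\le T$:
\begin{equation}
(\Gamma\overline{\bf I}_T)_j=\frac1T\Big[\log\frac{I_j}E\Big]_0^T
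 +O(E^2)\,\overline{(|\zeta|/|\zeta_j|)}_T~.
\end{equation}
Because $\mu_E$ is invariant, Eq.~(\ref{Integrable}) holds at every time with the
same constants. Hence $\|\Gamma\overline{\bf I}_T\|\le C(E^2+1/T)$. By hypothesis
the linear map ${\bf a}\mapsto(\Gamma{\bf a},\sum_ja_j)$ is injective. With
Eq.~(\ref{Sum}) this yields
\begin{equation}
\|\overline{\bf I}_T-(E/n)\one\|\le C(E^2+1/T)~.
\label{ActionAverage}
\end{equation}

Now expand $f$ in the coordinates $\zeta$, where $X=X_1+X_3+\cdots$ has no
quadratic term. Write $\langle f_2\rangle=\sum_jb_jI_j$ and solve in turn
\begin{equation}
X_1G_1=f_1~,\qquad X_1G_2=f_2-\langle f_2\rangle~,\qquad X_1G_3=f_3-X_3G_1~.
\end{equation}
With $G=G_1+G_2+G_3$ we have $f=f(0)+\sum_jb_jI_j+XG+O(E^2)$. The time average of
$XG$ is $O(1/T)$. By Eq.~(\ref{ActionAverage}), $\overline f_T$ is therefore
within $C(E^2+1/T)$, in norm, of the constant $f(0)+(E/n)\sum_jb_j$. This passes
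to $T=\infty$ by bounded convergence. The mean of $\overline f_T$ is $\mu_E(f)$,
so the constant equals $\mu_E(f)+O(E^2)$, and Eq.~(\ref{Equi}) follows.

If $\nabla f(0)=0$, then $f_2$ is the same in both coordinate systems and
$\sum_jb_j=\frac12\nabla^2f(0)$, where $\nabla^2$ is the Laplacian. This gives the
first two of Eqs.~(\ref{Means}). For the third, note that ${\bf x}^s$ is an affine
function of agent $s$'s variables $m_a$. So
$\prod_sx^s_{i^s}-\prod_sx^{s*}_{i^s}$ is a sum of terms $m_aA$ with $A$
independent of $u_a$. As $m_a=\partial E/\partial u_a$, the divergence theorem
shows that $\mu_E(m_aA)$ is proportional to the integral of
$\partial A/\partial u_a=0$ over the region inside the level set. \hfill$\Box$

\emph{Proof of Theorem~\ref{Thm:Lower}}: Part (a) follows from Eq.~(\ref{Slow})
and ${\bf v}={\bf p}+O(\sqrt E)$. For part (b), the kernel contains $\one$ and has
even codimension, so its dimension is at least $2$ when $n$ is even. Choose a
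nonuniform probability vector ${\bf p}^\circ\in\ker\Gamma$ with positive entries,
and put
\begin{equation}
L({\bf v})=\sum_j\big[v_j-p^\circ_j-p^\circ_j\log(v_j/p^\circ_j)\big]~.
\end{equation}
The sublevel sets of $L$ are compact subsets of the open orthant, and they shrink
to ${\bf p}^\circ$. Choose $\ell>0$ so that $L\le2\ell$ implies
$|{\bf v}-{\bf p}^\circ|\le\delta/2$. On that set Eq.~(\ref{Slow}) gives
\begin{equation}
\dot L=E\,({\bf v}-{\bf p}^\circ)\cdot\Gamma{\bf v}+O(E^2)=O(E^2)~.
\end{equation}
A trajectory that starts with $L\le\ell$ thus keeps $L\le2\ell$ for
$|t|\le cE^{-2}$. By the description of $\mu_E$ above, the measure of these
initial conditions is bounded below. \hfill$\Box$

\section{Triples of Modes}
\label{App:Triads}

Here we prove Theorem~\ref{Thm:Triads}. Write Eq.~(\ref{Network}) as
${\bf F}({\bf m})=J{\bf m}+\lambda B({\bf m})$, where $B=\sum_KB_K$ is quadratic.
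Then
\begin{equation}
X_2=\lambda B+J\nabla E_3~,\qquad X_3=\lambda(DB)\nabla E_3+J\nabla E_4~,
\end{equation}
with $DB$ the Jacobian of $B$. By Eq.~(\ref{Formula}), $\Gamma$ is a quadratic
polynomial in $\lambda$. It vanishes at $\lambda=0$, where the game is pairwise.
So $\Gamma=\lambda^2\Gamma''+\lambda\Gamma'$, where $\Gamma'$ is bilinear in $B$
and $E_3$, and
\begin{equation}
h_j(\Gamma''{\bf h})_j=-\langle BX_1^{-1}Bh_j\rangle
 =-\sum_k\frac{\partial}{\partial h_k}
 \big\langle(X_1^{-1}Bh_j)(Bh_k)\big\rangle~.
\label{Second}
\end{equation}
For the last step, $B$ has zero divergence, so $BG=\operatorname{div}(GB)$. In
the coordinates $({\bf h},\theta)$ the angular derivatives then average to zero.

Terms from different triples have different Fourier modes, so they do not mix in
Eq.~(\ref{Second}). It suffices to treat $K=\{1,2,3\}$. Then
$Bh_j=\epsilon_jP+\delta_jQ$, where
\begin{equation}
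P=\xi_1\xi_2\xi_3=\frac{\sqrt{8h_1h_2h_3}}4\sum_\sigma\cos(\sigma\cdot\theta)~,
\qquad
Q=\eta_1\eta_2\eta_3=-\frac{\sqrt{8h_1h_2h_3}}4\sum_\sigma\sin(\sigma\cdot\theta)~.
\end{equation}
The sums run over the four sign vectors with $\sigma_1\sigma_2\sigma_3=1$. Let
$\Lambda$ be the denominator in Eq.~(\ref{Gamma}). Adding fractions gives
$\sum_\sigma(\sigma\cdot\omega)^{-1}=-8\omega_1\omega_2\omega_3/\Lambda$. Hence
$\langle PX_1^{-1}P\rangle=\langle QX_1^{-1}Q\rangle=0$ and
\begin{equation}
\langle QX_1^{-1}P\rangle=-\langle PX_1^{-1}Q\rangle
 =-\frac{h_1h_2h_3}4\sum_\sigma\frac1{\sigma\cdot\omega}
 =\frac{2\omega_1\omega_2\omega_3}{\Lambda}h_1h_2h_3~.
\end{equation}
Equation~(\ref{Second}) becomes
\begin{equation}
h_j(\Gamma''{\bf h})_j=-\frac{2\omega_1\omega_2\omega_3}{\Lambda}
 \sum_k(\epsilon_j\delta_k-\epsilon_k\delta_j)
 \frac{\partial(h_1h_2h_3)}{\partial h_k}~.
\end{equation}
Since the $\epsilon_j$ and the $\delta_j$ each sum to zero,
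$\epsilon_j\delta_k-\epsilon_k\delta_j$ has the same value for $(j,k)=(1,2)$,
$(2,3)$, and $(3,1)$. So $(\Gamma''{\bf h})_1=\gamma_K(h_2-h_3)$, and cyclically.
This is $\gamma_KW_K$.

Suppose $N\le3$. Each agent owns at most two coordinates, so each monomial of
$E_3$ involves at most two modes. Given such a monomial and a triple $K$, pick
$j\in K$ that does not occur in the monomial. The rotation $z_j\mapsto-z_j$ is
orthogonal, commutes with $J$, fixes the monomial, and reverses the vector field
$B_K$. Their joint contribution inside the brackets of Eq.~(\ref{Formula}) is
therefore odd under this rotation and averages to zero. Hence $\Gamma'=0$.

For $N\le3$ we also have $S\ge n$, so every triple is admissible, and each
$\gamma_K$ can be given any real value. Any matrix satisfying
Eq.~(\ref{Constraints}) equals $\sum_{j<k<n}\Gamma_{jk}W_{\{j,k,n\}}$. Indeed,
both sides agree on the first $n-1$ indices, and Eq.~(\ref{Constraints})
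determines the rest. \hfill$\Box$

\section{Typical Games}
\label{App:Typical}

Here we prove Theorem~\ref{Thm:Typical}. Let $d=\lfloor(n-1)/2\rfloor$. In
Eq.~(\ref{Network}) use only the triples $\{2k-1,2k,2k+1\}$, $k=1,\ldots,d$, each
with $\gamma_K=1$. They are admissible because $S\ge3$. The matrix $\Gamma''$ is
then a sum of $d$ wedge products of the $2d$ linearly independent vectors
${\bf e}_j-{\bf e}_{j+1}$, so it has rank $2d$. For large $\lambda$ the rank of
$\Gamma$ is at least $2d$, and by Eq.~(\ref{Constraints}) it cannot be larger.

The resonant games disconnect $\mathcal G$. To spread this one example over all
components, we pass to the complexification $\mathcal G_{\mathbb C}$. The product
of all the sums in Eq.~(\ref{Nonres}) is invariant under permutations and sign
changes of the $\omega_j$. It is therefore a polynomial in the entries of $J$, and
it is nonzero at the example. The set $\Omega\subset\mathcal G_{\mathbb C}$ where
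it does not vanish is connected, and it contains almost every real game.

On $\Omega$ the eigenvalues of $J$ are simple. Locally, the spectral projection
$\Pi_j$ belonging to the pair $\pm\I\omega_j$ is holomorphic in the game, and so
is $h_j=\frac12{\bf u}\cdot\Pi_j{\bf u}$. Since $J$ is antisymmetric, $h_j$ is a
nonzero multiple of the product of the two corresponding eigencoordinates. The
operator $X_1$ is invertible on cubics. On quartics it is diagonalizable, with
kernel spanned by the products $h_jh_k$. Interpret $\langle\cdot\rangle$ as the
spectral projection onto this kernel, and let $\Gamma_{jk}$ be the coefficient of
$h_jh_k$ on the right of Eq.~(\ref{Formula}). This extends $\Gamma$
holomorphically, up to a simultaneous permutation of rows and columns.

The sum $\Phi$ of the principal minors of $\Gamma$ of order $2d$ is thus a
single-valued holomorphic function on $\Omega$. At a real game, $\Phi\ne0$ if and
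only if $\Gamma$ has rank $2d$, because a real antisymmetric matrix is
diagonalizable. So $\Phi$ is not identically zero. As $\Omega$ is connected,
$\Phi$ cannot vanish on any open set of real games, and its real zeros have
measure zero. The real games in $\Omega$ with $\Phi\ne0$ therefore form an open
set of full measure.

For these games $\Gamma\ne0$, since $d\ge1$. For odd $n$ the kernel has dimension
$n-2d=1$. Theorems~\ref{Thm:Poisson} and \ref{Thm:Equi} finish the proof.
\hfill$\Box$

\section{Resonant Instability}
\label{App:RSP}

Here we prove Theorem~\ref{Thm:RSP}, taking $\beta_s=1$. Normalization subtracts
$\epsilon_s/3$ from $r^s$. If $\sum_s\epsilon_s=0$, then $E$ is conserved and the
equilibrium is stable. Assume from now on that $\sum_s\epsilon_s\ne0$.

Let $\chi=e^{2\pi\I/3}$, and define complex coordinates $U_s$ by
$x^s_k\propto\exp(2\operatorname{Re}(U_s\chi^{-k}))$. Then
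$\hat x_s\equiv\sum_k\chi^kx^s_k=U_s+\frac12\bar U_s^2+O(|U_s|^3)$, where bars now
denote complex conjugates. Put $e_s=\epsilon_s/\sqrt3$ and $\sigma=\sum_se_s$. In
the time $t/\sqrt3$, Eq.~(\ref{Adapt}) reads
\begin{equation}
\dot U_s=-\I(\hat x_{s'}+\hat x_{s''})+e_s\overline{\hat x_{s'}\hat x_{s''}}~,
\end{equation}
with $s'$ and $s''$ the other two agents.

Write $U_s=a+y_s$ with $\sum_sy_s=0$. The linear flow is $\dot a=-2\I a$,
$\dot y_s=\I y_s$. The only resonant quadratic terms are of type $\bar y\bar y$
in $\dot a$ and of type $\bar a\bar y$ in $\dot y$. Using
$y_{s'}y_{s''}=y_s^2-\frac12\sum_ky_k^2$, the first is
$\frac13\sum_s(e_s-\sigma/2-\I)\bar y_s^2$. The second is the orthogonal
projection of the vector $((\I-e_s)\bar a\bar y_s)_s$ onto the plane
$\sum_sy_s=0$. Choose a real orthonormal basis of this plane in which
$\sum_se_sy_s^2=b_1w_1^2+b_2w_2^2$. After the nonresonant quadratic terms are
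removed,
\begin{equation}
\dot a=-2\I a+M+O(\rho^3)~,\qquad
\dot w_j=\I w_j+\nu_j\bar a\bar w_j+O(\rho^3)~,
\end{equation}
where $\rho^2=|a|^2+|w|^2$, $M=\sum_j\kappa_j\bar w_j^2$,
$\kappa_j=(b_j-\sigma/2-\I)/3$, and $\nu_j=\I-b_j$. It follows that
\begin{equation}
\frac d{dt}(a\bar M)=|M|^2+2|a|^2\sum_j\bar\kappa_j\nu_j|w_j|^2+O(\rho^5)~.
\end{equation}

For both values of $j$, $\operatorname{Im}(\bar\kappa_j\nu_j)=-\sigma/6$. So for a
small fixed $\alpha>0$, the cubic form
$V=\operatorname{Re}[(\alpha+\I\sigma)a\bar M]$ satisfies
\begin{equation}
\dot V\ge cY-C\rho^5~,\qquad Y\equiv|M|^2+|a|^2|w|^2~,
\label{Chetaev}
\end{equation}
with $c>0$. Also $|V|\le C|a||M|\le C\rho\sqrt Y$ and
$d\rho^3/dt\le C\rho|a||w|^2+C\rho^5$.

For small $\vartheta>0$ the cone $V\ge\vartheta\rho^3$ contains a ray. In this
cone $Y\ge\vartheta^2\rho^4/C^2$. On its boundary, the quantity
$Z=\vartheta\rho|a||w|^2=V|a||w|^2/\rho^2$ satisfies both
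$Z\le\vartheta\rho^2\sqrt Y$ and $Z\le CY^{3/2}/\rho^2$. Their geometric mean
gives $Z\le C\sqrt\vartheta\,Y$. Hence on the boundary
\begin{equation}
\frac d{dt}(V-\vartheta\rho^3)\ge(c-C\sqrt\vartheta)Y-C\rho^5~,
\end{equation}
with constants independent of $\vartheta$. Fix $\vartheta$ small, and then
$\rho_0$ so small that the right side is positive for $0<\rho\le\rho_0$. A
trajectory cannot leave the cone while $\rho\le\rho_0$. Decreasing $\rho_0$ if
necessary, Eq.~(\ref{Chetaev}) gives $\dot V\ge c'\rho^4\ge c''V^{4/3}$ there.
Since $V$ is bounded for $\rho\le\rho_0$, a trajectory that starts in the cone at
a small $\rho(0)>0$ reaches $\rho_0$ within a time
$O(V(0)^{-1/3})=O(1/\rho(0))$. \hfill$\Box$

\end{document}
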